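# Multiple Benefit Thresholds in Online Social Networks: A Short Proof for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Multiple Benefit Thresholds (MBT) problem asks for cheap seed sets $S_1,\dots,S_k$ whose expected benefits reach given thresholds $T_1,\dots,T_k$. The main theorem of Pham, Nguyen, Co and Snášel (2022) states a cost guarantee and a benefit guarantee for their algorithm ESSM. We show that both are false for the algorithm as published. We then make three local changes to ESSM and prove both guarantees with their original constants. For each feasible threshold, the cost is at most $1+\ln\frac{(1-\epsilon)T_i}{\epsilon}$ times the optimum with probability at least $1-\delta/n^2$, provided that this factor is nonnegative. The benefit is at least $\frac{1-\epsilon}{1+\epsilon}T_i-\epsilon$ with probability at least $1-\delta$. The proof consists of one comparison between two coins, used twice, and one telescoping sum. None of the three changes can simply be omitted.

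**Keywords:** social network; viral marketing; submodular cover; approximation algorithm

**MSC:** 68W25; 68W20; 90C27

## 1. Introduction

Online social networks allow a company to advertise by paying a few users and letting their recommendations spread. Kempe et al. [1] made the choice of these users an optimization problem. In practice, users differ in price and in value, and the size of the campaign may not be settled in advance. A company may therefore want the cheapest plan for each of several targets.

Pham et al. [2] formulated this as the MBT problem and proposed Efficient Sampling for Selecting Multiple Seed Sets (ESSM). It is a greedy algorithm that carries its random samples and its current solution from one threshold to the next. Their Theorem 1 bounds the cost and the benefit of each output.

Our goal is a simple proof of those bounds. **The theorem cannot be proved literally, because it is false for the published pseudocode.** We prove its conclusions for a repaired algorithm. Our contributions are as follows:

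- For the repaired algorithm, we prove both bounds with arbitrary positive costs, arbitrary nonnegative benefits and any number of feasible thresholds (Theorem 1). The cost bound needs $(1-\epsilon)T_i\ge\epsilon/e$; otherwise it is negative and no algorithm can meet it. The proof is self-contained and uses no martingale theory.
- The repaired algorithm still reuses all samples and part of the previous solution. Each sample size that can trigger further sampling is at most six times the published one (Theorem 2).
- Three small instances show that undoing any one change makes the theorem false (Proposition 1). For the published algorithm, we prove a weaker benefit bound, and the cost bound for equal costs under a natural tie-breaking rule (Proposition 2).

**Organization.** Section 2 discusses earlier work and the origin of the ideas used. Section 3 contains the model, the algorithm and the proof. Section 4 gives the counterexamples, and Section 5 concludes.

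## 2. Related Works

**Information propagation and sampling.** Kempe et al. [1] described the Independent Cascade model by random subgraphs. Borgs et al. [3] estimated influence with reverse reachable sets, and Nguyen et al. [4] extended these to weighted benefits. Chen [5] observed that a tail bound for a fixed number of samples cannot be applied when the samples determine that number. ESSM chooses its sample size in this way, so our proof must cover all large sample sizes at once.

**Influence Threshold.** Goyal et al. [6], building on Wolsey [7] and Slavík [8], proved that the greedy algorithm with exact values reaches $\eta-\epsilon$ at a cost of at most $1+\ln(\eta/\epsilon)$ times the optimum for $\eta$. Their algorithm caps gains at $\eta$, and we restore this rule. The greedy estimate below is their argument in telescoping form.

Apart from [2], the closest sampling analysis that we know is by Han et al. [9]. Their Theorem 1 treats one threshold, unit benefits and a sample size fixed in advance. It combines the theorem of [6] with separate upper and lower tail bounds. We follow their plan of controlling the optimum from below and all poor sets from above.

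**Concentration bounds.** Comparing the likelihoods of two coins goes back to Ville [10] and Wald [11]. Mulzer [12] (Section 3.4) presents it as a proof of Chernoff's bound for a fixed number of tosses, and Howard et al. [13] give a general theory of bounds that are uniform in time. Lemma 1 is an instance of this classical method. What we add is the repair, the counterexamples, and a formulation in which one lemma serves both guarantees.

## 3. Methodology

Table 1 lists the notation. The parameters $\epsilon,\delta\in(0,1)$ are fixed throughout.

**Table 1.** Table of symbols.

| Notation | Description |
|---|---|
| $n$, $m$ | Number of nodes; current number of samples |
| $\Gamma$ | Total benefit $\sum_{u\in V}b(u)$ |
| $\mathbb B(S)$, $\hat{\mathbb B}_m(S)$ | Benefit of $S$; its estimate from $m$ samples |
| $S_i$, $S_i^*$ | Output and optimal set for $T_i$ |
| $L_i$ | $(1-\epsilon)T_i$ |
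| $\theta$ | $\epsilon/(1+\epsilon)$ |

### 3.1. Independent Cascade Model

Let $G=(V,E)$ be a directed graph. Each node $u$ has a cost $c(u)>0$ and a benefit $b(u)\ge0$, and $c(S)=\sum_{u\in S}c(u)$. A random subgraph $g$ retains each edge independently with its given transmission probability. The benefit of a seed set $S$ is

$$\mathbb B(S)=\sum_{u\in V}b(u)\Pr[u\text{ is reachable from }S\text{ in }g].$$

Every node is reachable from itself, so $\mathbb B(V)=\Gamma$.

### 3.2. Problem Definition

**Definition 1** (MBT [2])**.** *Given $0<T_1<\dots<T_k\le\Gamma$, find for each $i$ a set $S_i^*$ of minimum cost subject to $\mathbb B(S_i^*)\ge T_i$.*

The condition $T_k\le\Gamma$ says exactly that all thresholds are feasible.

### 3.3. The Repaired Algorithm

#### 3.3.1. Benefit Sampling

**Definition 2** (Benefit sample [4])**.** *Choose a node $u$ with probability $b(u)/\Gamma$ and, independently, a random subgraph $g$. The sample $R$ is the set of nodes from which $u$ is reachable in $g$.*

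Conditioning on $u$ gives $\Pr[R\cap S\ne\emptyset]=\mathbb B(S)/\Gamma$. Fix an infinite sequence $R_1,R_2,\dots$ of independent samples, which the algorithm reveals as needed, and put

$$\hat{\mathbb B}_m(S)=\frac{\Gamma}{m}\,\bigl|\{t\le m: R_t\cap S\neq\emptyset\}\bigr|.$$

#### 3.3.2. ESSM Algorithm

For $1\le j\le n$, define

$$N(i,j)=\left\lceil\frac{2\Gamma}{\theta^2L_i}\ln\frac{n\binom nj}{\delta}\right\rceil .$$

The algorithm stores $S$ as a list, in order of selection.

**Algorithm 1:** Repaired ESSM.

1. $m\leftarrow N(1,1)$ and $S\leftarrow\emptyset$.
2. **for** $i=1$ to $k$ **do**
3. &emsp;Cut $S$ back to its longest initial segment of safe nodes.
4. &emsp;**while** $\hat{\mathbb B}_m(S)<L_i-\epsilon$ **do**
5. &emsp;&emsp;Choose $u\in\arg\max_{v\notin S}\bigl(\min\{\hat{\mathbb B}_m(S\cup\{v\}),L_i\}-\hat{\mathbb B}_m(S)\bigr)/c(v)$.
6. &emsp;&emsp;Append $u$ to $S$. Mark it *safe* if no value $\hat{\mathbb B}_m(S\cup\{v\})$ in line 5 exceeded $L_i$.
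7. &emsp;&emsp;**if** $m<N(i,|S|)$ **then** $m\leftarrow N(i,|S|)$ and $S\leftarrow\emptyset$.
8. &emsp;$S_i\leftarrow S$.
9. **return** $S_1,\dots,S_k$.

This differs from Algorithm 2 of [2] in three places:

- **(C1)** Line 5 caps the estimate at $L_i$. The published cap is $L_i-\epsilon$.
- **(C2)** Line 3 is new. The published algorithm keeps all of $S_{i-1}$.
- **(C3)** $N(i,j)$ replaces the published sample size $N_0(i,j)=\bigl\lceil\frac{(2+2\epsilon/3)\Gamma}{\epsilon^2L_i}\ln\bigl(\binom nj/\delta\bigr)\bigr\rceil$.

The first line of the published algorithm has an unbound index $i$, which we read as $1$.

The algorithm terminates. Since $\hat{\mathbb B}_m(V)=\Gamma>L_i$, a round makes at most $n$ selections between resets, and each reset raises $m$ to one of finitely many values. At the end of round $i$, two properties hold:

- **(P1)** With the current $m$, each node of $S_i$ is a valid choice in lines 4–5 of round $i$, given the nodes before it. Indeed, the list is emptied whenever $m$ changes. A safe choice did not involve the cap, so it stays valid when $L_i$ grows.
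- **(P2)** $m\ge N(i,j)$ for $1\le j\le\max\{1,|S_i|\}$. This follows from lines 1 and 7, since $m$ never decreases and $N(i,j)$ is nonincreasing in $i$.

The following lemma says that an estimate is unlikely ever to reach a level far from its mean.

**Lemma 1.** *Fix $i$, $j$, a set $S\subseteq V$ and a level $0<y\le L_i$ such that*

$$|\mathbb B(S)-y|\ge\theta\max\{\mathbb B(S),L_i\}.\tag{1}$$

*The probability that $y$ lies between $\mathbb B(S)$ and $\hat{\mathbb B}_m(S)$, endpoints included, for some $m\ge N(i,j)$ is at most $\delta/\bigl(n\binom nj\bigr)$.*

**Proof.** Put $p=\mathbb B(S)/\Gamma$ and $q=y/\Gamma\in(0,1)$. The indicators of $R_t\cap S\ne\emptyset$ are independent tosses of a coin of bias $p$. If $p\in\{0,1\}$, the estimate is exact almost surely, so assume $0<p<1$.

For a binary word $w$ of length $m$ with a fraction $x$ of ones, the probabilities under biases $q$ and $p$ satisfy

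$$P_q(w)=e^{m\ell(x)}P_p(w),\qquad \ell(x)=x\ln\frac qp+(1-x)\ln\frac{1-q}{1-p}.$$

Call $w$ *bad* if $m\ge N(i,j)$ and $q$ lies between $p$ and $x$. The slope of $\ell$ has the sign of $q-p$, so a bad word has

$$\ell(x)\ge\ell(q)=\int_p^q\frac{q-t}{t(1-t)}\,dt\ge\frac{(q-p)^2}{2\max\{p,q\}}\ge\frac{\theta^2L_i}{2\Gamma}.$$

The last step uses (1) and $y\le L_i$. By the definition of $N(i,j)$, it follows that $P_p(w)\le P_q(w)\,\delta/\bigl(n\binom nj\bigr)$. Sum this over the bad words with no bad proper prefix. They describe disjoint events, so their $P_q$-probabilities total at most $1$, while their $P_p$-probabilities total the probability in question. □

**Theorem 1.** *For every MBT instance, all $\epsilon,\delta\in(0,1)$ and each $i$, the output of Algorithm 1 satisfies:*

*(a) If $(1-\epsilon)T_i\ge\epsilon/e$, then*

$$\Pr\Bigl[c(S_i)\le\Bigl(1+\ln\frac{T_i-\epsilon T_i}{\epsilon}\Bigr)c(S_i^*)\Bigr]\ge1-\frac{\delta}{n^2}\ge1-\frac\delta n.$$

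*(b)* $\displaystyle\Pr\Bigl[\mathbb B(S_i)\ge\frac{1-\epsilon}{1+\epsilon}\,T_i-\epsilon\Bigr]\ge1-\delta.$

**Proof.** If $L_i\le\epsilon$, then $S_i=\emptyset$ and both claims are immediate. Assume $L_i>\epsilon$, so that $S_i\neq\emptyset$.

**Proof of (a).** Since $\mathbb B(S_i^*)-L_i\ge\epsilon\,\mathbb B(S_i^*)$, Lemma 1 applies to $S_i^*$ with $y=L_i$ and $j=1$. By (P2), with probability at least $1-\delta/n^2$, the estimate $f=\hat{\mathbb B}_m$ at the end of round $i$ satisfies $f(S_i^*)>L_i$. Assume that it does.

Take $u\in S_i$, and let $A$ be the set of nodes before it. Put $r=L_i-f(A)$, which exceeds $\epsilon$ by (P1), and write

$$\Delta(v)=\min\{r,\ f(A\cup\{v\})-f(A)\}.$$

Every sample that meets $S_i^*$ and misses $A$ contributes to the uncapped gain of some node of $S_i^*$. These gains therefore total at least $r$, and they still do after each is capped at $r$. By (P1), $u$ maximizes $\Delta(v)/c(v)$, so

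$$r\le\sum_{v\in S_i^*}\Delta(v)\le c(S_i^*)\frac{\Delta(u)}{c(u)},\qquad\text{that is,}\qquad\frac{c(u)}{c(S_i^*)}\le\frac{\Delta(u)}{r}.$$

For the last node, $\Delta(u)/r\le1$. For any other node, the next value $r'$ of $r$ exceeds $\epsilon$, and $\Delta(u)/r=1-r'/r\le\ln(r/r')$. As $r$ starts at $L_i$, these logarithms telescope to at most $\ln(L_i/\epsilon)$. Summing over $u\in S_i$ proves (a).

**Proof of (b).** Fix a nonempty $S$ with $\mathbb B(S)<L_i/(1+\epsilon)-\epsilon$, and put $y=L_i-\epsilon$. Then $y-\mathbb B(S)>\theta L_i$ and $\mathbb B(S)<L_i$, so (1) holds. If $S_i=S$, then line 4 and (P2) give $\hat{\mathbb B}_m(S)\ge y$ for some $m\ge N(i,|S|)$. By Lemma 1,

$$\Pr[S_i=S]\le\frac{\delta}{n\binom n{|S|}}.$$

The sets of each size $1,\dots,n$ thus contribute at most $\delta/n$, and (b) follows. □

**Theorem 2** (Number of samples)**.** *Algorithm 1 draws at most $\max_{j\le J}N(1,j)$ samples, where $J$ is the greatest length its list reaches, or $1$ if the list stays empty. For $1\le j<n$ we have $N(i,j)\le6N_0(i,j)$, and $j=n$ never triggers a reset.*

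**Proof.** Every value of $m$ is some $N(i,j)\le N(1,j)$ with $j\le J$. For $1\le j<n$, we have $\binom nj\ge n$, so the logarithm in $N$ is at most twice that in $N_0$. The ratio of the leading factors is $(1+\epsilon)^2/(1+\epsilon/3)\le3$. Finally, $N(i,n)\le N(1,1)$. □

## 4. Counterexamples and Discussion

This section is not needed for the proof of Theorem 1. It explains why the algorithm had to change.

### 4.1. Settings

All three instances have $\epsilon=1/2$ and no edges. Thus $\mathbb B(S)=\sum_{u\in S}b(u)$, and a sample equals $\{u\}$ with probability $b(u)/\Gamma$. We describe a node by its pair (benefit, cost).

For a fixed instance, the initial sample size tends to infinity as $\delta\to0$. By the strong law of large numbers, with probability tending to $1$, all estimates used are within any prescribed distance of their true values. In the first two instances, every relevant comparison is strict, apart from ties between identical nodes. With probability tending to $1$, the algorithm therefore behaves on them as it would with exact values.

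### 4.2. Results

**Proposition 1.** *If any one of (C1)–(C3) is undone, whether or not the other two are kept, then one of the guarantees of Theorem 1 in [2] fails on some instance for all sufficiently small $\delta$. In particular, both guarantees are false for the published algorithm.*

**Proof.** **Without (C1), the cost guarantee fails.** Take $k=1$, $T_1=2$ and the nodes

$$u=(0.48,\,9),\qquad v=(0.1,\,9),\qquad z=(2,\,10).$$

The cap and the stopping level both equal $1/2$. The algorithm first chooses $u$, since $0.48/9>0.5/10$. Then both $v$ and $z$ reach the cap, and it chooses the cheaper node $v$ and stops. No reset occurs, because $\binom31=\binom32$. The optimum is $\{z\}$. With probability tending to $1$,

$$c(S_1)=18>10(1+\ln2).$$

**Without (C2), the cost guarantee fails.** Take $k=8$ and $T_i=2i$, with eight nodes $(1,1)$ and one node $z=(16,2)$. Then $L_i=i$.

Suppose round $i$ starts with $i-1$ unit nodes. Under either cap, another unit node has the same capped gain as $z$ at half the cost. It is chosen, and the round ends with $i$ unit nodes. No reset occurs, since $\binom ni\le n^i$ gives $N(i,i)\le N(1,1)$ and $N_0(i,i)\le N_0(1,1)$. The optimum for $T_8$ is $\{z\}$. With probability tending to $1$,

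$$c(S_8)=8>2(1+\ln16).$$

**Without (C3), the benefit guarantee fails.** Take $k=1$, $T_1=60$ and the nodes $u=(19,1)$ and $z=(881,2)$. The guarantee requires a benefit of $19.5$, and the algorithm draws $m=\lceil280\ln(2/\delta)\rceil$ samples.

If at least $m/30$ samples equal $\{u\}$, then $\hat{\mathbb B}_m(\{u\})\ge30=L_1$. Under either cap, the algorithm then returns $\{u\}$, whose benefit is $19$. Stirling's formula, applied to the binomial term with $\lceil m/30\rceil$ successes, shows that this event has probability at least $e^{-mD-o(m)}$, where

$$D=\frac1{30}\ln\frac{30}{19}+\frac{29}{30}\ln\frac{870}{881}<0.0031.$$

Since $280D<0.87$, the failure probability exceeds $\delta^{0.9}>\delta$ for all small $\delta$. □

Part of the theorem does survive without any change to the algorithm.

**Proposition 2.** *For each $i$, the published algorithm satisfies $\mathbb B(S_i)\ge(1-\epsilon)^2T_i-\epsilon$ with probability at least $1-n\delta$. If all costs are equal, ties are broken in favor of the larger uncapped gain, and $(1-\epsilon)T_i\ge\epsilon/e$, then it also meets the cost bound of Theorem 1(a) with probability at least $1-\delta/n$.*

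**Proof.** With $\epsilon$ in place of $\theta$ and $N_0$ in place of $N$, the proof of Lemma 1 gives the bound $\delta/\binom nj$. Property (P2) holds with $N_0$. Repeating the proof of (b) for the sets with $\mathbb B(S)<(1-\epsilon)L_i-\epsilon$ gives the first claim.

Under the additional assumptions, each chosen node has the largest uncapped gain. As costs are equal, it is a valid choice under every cap. Hence (P1) holds, and the proof of (a) applies. □

### 4.3. Discussions

The argument in [2] uses a martingale, two imported tail inequalities, an auxiliary optimum for the sampled objective, an inequality for ratios of sums, and an exponential recursion. Here Lemma 1 replaces the martingale and both tail inequalities. It also handles the random sample size, with no resampling and no union bound over sample sizes. The greedy list is compared directly with $S_i^*$, and one inequality per node bounds both the last node and all the others.

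The counterexamples locate the gaps in the published argument. Its recursion treats every node as a greedy choice for the level $L_i$. This fails when the node was chosen under a lower cap, either in the same round or in an earlier one. Its benefit estimate loses a factor $1+\epsilon$ in the exponent, and the third instance shows that the published sample size cannot absorb the loss.

## 5. Conclusions and Future Work

The cost and benefit guarantees stated in [2] are false for the published ESSM. After three local changes, they hold for all feasible thresholds, the cost bound whenever it is nonnegative, and they have a short elementary proof.

The proof uses the diffusion model only through the identity $\Pr[R\cap S\ne\emptyset]=\mathbb B(S)/\Gamma$. It therefore applies to any model with such samples. We have not measured how much of the previous solution line 3 retains on real networks, and it would be useful to know whether more can be kept at the same ratio.

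## References

1. Kempe, D.; Kleinberg, J.; Tardos, É. Maximizing the spread of influence through a social network. In *Proc. KDD*, 2003; pp. 137–146.
2. Pham, P.N.H.; Nguyen, B.-N.T.; Co, Q.T.N.; Snášel, V. Multiple Benefit Thresholds Problem in Online Social Networks: An Algorithmic Approach. *Mathematics* **2022**, *10*, 876.
3. Borgs, C.; Brautbar, M.; Chayes, J.; Lucier, B. Maximizing social influence in nearly optimal time. In *Proc. SODA*, 2014; pp. 946–957.
4. Nguyen, H.T.; Thai, M.T.; Dinh, T.N. A billion-scale approximation algorithm for maximizing benefit in viral marketing. *IEEE/ACM Trans. Netw.* **2017**, *25*, 2419–2429.
5. Chen, W. An issue in the martingale analysis of the influence maximization algorithm IMM. *arXiv* **2018**, arXiv:1808.09363.
6. Goyal, A.; Bonchi, F.; Lakshmanan, L.V.S.; Venkatasubramanian, S. On minimizing budget and time in influence propagation over social networks. *Soc. Netw. Anal. Min.* **2013**, *3*, 179–192. Preprint: arXiv:1008.2005.
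7. Wolsey, L.A. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* **1982**, *2*, 385–393.
8. Slavík, P. Improved performance of the greedy algorithm for partial cover. *Inf. Process. Lett.* **1997**, *64*, 251–254.
9. Han, K.; He, Y.; Xiao, X.; Tang, S.; Xu, J.; Huang, L. Cost-effective seed selection in online social networks. *arXiv* **2017**, arXiv:1711.10665.
10. Ville, J. *Étude critique de la notion de collectif*; Gauthier-Villars: Paris, France, 1939.
11. Wald, A. *Sequential Analysis*; Wiley: New York, NY, USA, 1947.
12. Mulzer, W. Five proofs of Chernoff's bound with applications. *arXiv* **2018**, arXiv:1801.03365.
13. Howard, S.R.; Ramdas, A.; McAuliffe, J.; Sekhon, J. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.* **2020**, *17*, 257–317.
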